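# Manufactured Data Suffice: Supervised Risk Bounds for Solver-Free Operator Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Solution operators of PDEs are usually learned from pairs produced by a numerical solver. Manufactured pairs, obtained by applying the PDE operator to a chosen field, are exact and cheap. However, their inputs cannot be prescribed, and their law can be singular to the target distribution. We prove that adaptively chosen manufactured pairs can nevertheless replace solver labels. Consider any online regression method with smooth predictors whose model class reaches a fixed accuracy near a path from the manufactured inputs to the target. Trained only on manufactured pairs, it attains its supervised risk bound, up to a factor arbitrarily close to one and an additive $O(1/n)$ term. The bound is dimension-free and assumes no overlap of distributions and no out-of-distribution generalization. Without smoothness, we show that $n+1+\log_2|\mathcal F|$ evaluations of the PDE operator label any $n$ inputs, where $\mathcal F$ is a finite model class. Adaptivity is essential: with $R$ synthesis stages, the optimal worst-case cost of one label is of order $|\mathcal F|^{1/R}$. Bijectivity is also essential: one surplus equation raises the cost to order $|\mathcal F|$. We verify the hypotheses of the risk bound in function space for the Allen–Cahn, Kuramoto–Sivashinsky, and complex Ginzburg–Landau equations.

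## 1 Introduction

Operator learning approximates the map $\mathcal G$ that sends the data of a PDE to its solution (Kovachki et al., 2023). Supervised training draws inputs $v$ from a target distribution and regresses on the labels $\mathcal G(v)$. Each label costs a numerical solve.

The inverse map $\mathcal N=\mathcal G^{-1}$ is a differential operator and is cheap to apply. Physics-informed training uses it to penalize the residual (Li et al., 2024), which controls the solution error only through a stability constant that may be very large. Manufactured-data training chooses a field $u$ and regresses on the exact pair $(\mathcal N(u),u)$ (Hasani and Ward, 2024; Sojitra et al., 2025). This preserves the supervised loss but gives up control of the input distribution.

Liu et al. (2026) show that the manufactured and target distributions can be mutually singular. Their Wasserstein Data Synthesis Pipeline (WaSP) lets the current model choose the fields. It draws $v$ along a transport path toward the target, predicts $u=g(v)$, and trains on $(\mathcal N(u),u)$. WaSP performs well on chaotic equations. Its analysis, however, takes the training errors as given, and the bound grows exponentially with the number of stages unless a local generalization assumption is imposed. This leaves open the question behind the method: *can regression on manufactured pairs achieve what regression on solver labels achieves, at a comparable number of operator evaluations?*

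**Our Contribution.** We answer this question affirmatively. A learner with regret $\mathrm{Reg}(n)$ against a model $g_\star$, when given $n$ solver labels, has expected target risk at most $\mathcal E(g_\star)+\mathrm{Reg}(n)/n$. We give a modification of WaSP under which the same learner, given only manufactured pairs, has expected target risk at most

$$
(1+5\delta)\left[\mathcal E(g_\star)+\frac{\mathrm{Reg}(n)}{n}\right]+\frac Cn
$$

(Theorem 9). We require smooth predictors, and we require $g_\star$ to meet a fixed accuracy threshold near the transport path. The conditioning of the PDE enters this threshold and the constant $C$, but it does not multiply the supervised terms. An ordinary training round uses four evaluations of $\mathcal N$ and no derivative or adjoint of $\mathcal N$.

We then remove smoothness. For a bi-Lipschitz problem in any finite dimension, and any finite class $\mathcal F$ containing an approximation of $\mathcal G$, a total of $n+1+\log_2|\mathcal F|$ evaluations yields labels for any $n$ inputs (Theorem 11).

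Neither result can be obtained by building a general-purpose solver from evaluations of $\mathcal N$. Such a solver needs at least $d/2$ evaluations for a single orthogonal system in dimension $d$ (Dereziński et al., 2026). Both results rest instead on one observation. A wrong model can fit its own manufactured pairs only by collapsing distinct inputs. When there are as many equations as unknowns, a model that collapses inputs must also miss some solutions. A missed solution can be found by inspecting the model, and it manufactures a pair on which the model is wrong.

**Paper Organization.** Section 2 fixes the setting. Section 3 identifies three obstructions. Section 4 presents the algorithm and the main theorems, and Section 5 applies them to three nonlinear PDEs. Sections 6–8 cover limitations, related work, and conclusions. The longer proofs are in the appendix.

## 2 Preliminaries

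### 2.1 PDE Setting and Notation

Unless stated otherwise, $\mathcal U$ and $\mathcal V$ are separable real Hilbert spaces, and $\mathcal N:\mathcal U\to\mathcal V$ is a bijection with inverse $\mathcal G$. Algorithms access the equation only through *evaluations* $u\mapsto\mathcal N(u)$. Balls $B(x,r)$ are closed, and all selections are taken to be measurable.

For a model $g:\mathcal V\to\mathcal U$ and a target distribution $\nu_1$, define

$$
\mathcal E(g)=\mathbb E_{v\sim\nu_1}\|g(v)-\mathcal G(v)\|^2,\qquad
Y_g(u)=g(\mathcal N(u))-u,\qquad
\mathrm{res}_g(v)=\|\mathcal N(g(v))-v\|.
$$

These are the target risk, the error on the pair manufactured from $u$, and the residual.

Fix a set $S\subset\mathcal V$ and a length $\ell>0$. A *task* is a pair $(u^0,v)$ whose path

$$
v_s=(1-s)\mathcal N(u^0)+sv,\qquad 0\le s\le1,
$$

lies in $S$ and has length at most $\ell$. In WaSP, $u^0$ is drawn from a manufactured prior $\mu_0$ and coupled to $v\sim\nu_1$ by optimal transport. We allow any coupling, including a constant $u^0$.

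### 2.2 Regularity and Stability

Fix $K,L,\beta>0$, and put

$$
\kappa=KL,\qquad r=\frac1{2K\beta},\qquad \rho=\frac r{2K},\qquad A=S+B(0,r).
$$

**Definition 1 (Regular map).** A map $g:\mathcal V\to\mathcal U$ is *regular* if, for every $v\in S$:

1. $g$ is $C^1$ on $B(v,r)$, where $\|Dg\|\le L$ and $Dg$ is $\beta$-Lipschitz;
2. $Dg(v)$ is Fredholm of index zero.

The second condition is automatic for a discretization with as many equations as unknowns. A regular map need not be injective or close to $\mathcal G$.

**Assumption 2 (Local well-posedness).** The operator $\mathcal G$ is regular. For $v\in S$, its derivative is invertible and $\|D\mathcal G(v)^{-1}\|\le K$.

In particular, $\kappa\ge1$.

### 2.3 Training by Online Regression

A *learner* is a deterministic rule that maps past pairs $(\tilde v_i,\tilde u_i)_{i<t}$ to a model $g_t$.

**Assumption 3 (Supervised guarantee).** There are a regular map $g_\star$, a constant $\Gamma$, and a nonnegative function $\mathrm{Reg}(m)=o(m)$ with the following property. On every sequence of exact pairs with inputs in $A$, each $g_t$ is regular, $\sup_S\|g_t-\mathcal G\|\le\Gamma$, and

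$$
\sum_{t=1}^m\|g_t(\tilde v_t)-\tilde u_t\|^2\le\sum_{t=1}^m\|g_\star(\tilde v_t)-\tilde u_t\|^2+\mathrm{Reg}(m)\qquad\text{for all }m.
$$

Given $n$ independent solver-labeled samples from $\nu_1$, the average of $g_1,\dots,g_n$ has expected risk at most

$$
\mathcal E_{\rm sup}(n):=\mathcal E(g_\star)+\mathrm{Reg}(n)/n. \tag{1}
$$

This is the usual online-to-batch bound (Cesa-Bianchi et al., 2004), and it is our benchmark.

**Example 4.** Let $\mathcal F$ consist of regular maps within $\Gamma$ of $\mathcal G$ on $A$, and let $g_\star\in\mathcal F$.

- If $\mathcal F$ is finite and the spaces are finite-dimensional, exponentially weighted averaging has $\mathrm{Reg}(m)=2\Gamma^2\ln|\mathcal F|$ (Cesa-Bianchi and Lugosi, 2006). This covers smooth networks with quantized weights.
- If $\mathcal F$ is a compact convex class that is affine in $p$ parameters, projected gradient descent has regret $O(\sqrt m)$ (Zinkevich, 2003). The online Newton step has regret $O(p\log(m+1))$ (Hazan et al., 2007).

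## 3 Obstructions to Learning from Manufactured Data

### 3.1 Local Generalization Presupposes Uniform Accuracy

Let $\mathcal H=g-\mathcal G$, let $\hat\nu$ be a training distribution with a finite first moment, and let $\epsilon=\mathbb E_{\hat\nu}\|\mathcal H\|$. Liu et al. (2026) assume that, for some $C,\theta>0$,

$$
\mathbb E_{\nu'}\|\mathcal H\|\le\epsilon+C\,W_1(\nu',\hat\nu)^{1+\theta}\qquad\text{for all }\nu'. \tag{2}
$$

**Proposition 5.** Condition (2) implies $\|\mathcal H(v)\|\le\epsilon$ for every $v\in\mathcal V$.

*Proof.* Take $\nu'=(1-t)\hat\nu+t\delta_v$. Then $W_1(\nu',\hat\nu)=O(t)$, so (2) gives $t(\|\mathcal H(v)\|-\epsilon)\le O(t^{1+\theta})$. Divide by $t$ and let $t\to0$. ∎

As stated, the assumption makes the first model accurate on the target before any transport takes place. A guarantee must therefore derive the link between training error and target error.

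### 3.2 Few Stages Require Exponentially Many Pairs

An *$R$-stage method* submits $R$ batches of fields for evaluation. Each batch may depend on the answers to earlier batches. Training on a fixed manufactured distribution is a one-stage method.

**Theorem 6 (Stages versus evaluations).** Let $R\ge1$.

1. Suppose $\mathcal G$ belongs to a known finite class $\mathcal F$ of bi-Lipschitz bijections of $\mathbb R^d$. For any $v$, an $R$-stage method determines $\mathcal G(v)$ with at most $2R|\mathcal F|^{1/R}$ evaluations.
2. There are arbitrarily large classes $\mathcal F$ of smooth bijections with the following properties. The first two derivatives of the maps and their inverses are bounded in terms of $R$ alone. For every randomized $R$-stage method with at most $|\mathcal F|^{1/R}/(4R)$ evaluations, some $\mathcal G\in\mathcal F$ forces error at least $1$ at $v=0$ with probability at least $1/4$.

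Here $\nu_1=\delta_0$, so one solver label would suffice. A fixed manufactured distribution needs order $|\mathcal F|$ samples, even when it is calibrated with full knowledge of $\nu_1$ and $\mathcal F$. Any bounded number of stages leaves a cost exponential in the description length $\log_2|\mathcal F|$.

### 3.3 One Surplus Equation Defeats Adaptivity

Liu et al. (2026) make $\mathcal N$ bijective by including a forcing term in the input. Uniqueness and stability alone would not be enough.

**Theorem 7 (Overdetermined problems).** For every $M$, there are $7$-Lipschitz maps $\mathcal N_1,\dots,\mathcal N_M:\mathbb R^{M+1}\to\mathbb R^{M+2}$ with linear left inverses $\mathcal G_i$ of norm $\sqrt2$. Their ranges contain a common segment from $0=\mathcal N_i(0)$ to a point $v$. If $i$ is uniformly random, any adaptive method with $q$ evaluations finds $\mathcal G_i(v)$ to within $1/2$ with probability at most $(q+1)/M$.

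## 4 Data Synthesis with Probes

### 4.1 The High-Level Design

Suppose for a moment that $\mathcal U$ and $\mathcal V$ are finite sets of equal size. The WaSP step computes $u=g(v)$ and $v'=\mathcal N(u)$. If $g$ is wrong at $v$, then $v'\ne v$. The pair $(v',u)$ exposes the mistake unless $g(v')=g(v)$. In that case $g$ is not injective, and hence not surjective. Any $\tilde u$ outside its range gives a pair $(\mathcal N(\tilde u),\tilde u)$ that $g$ gets wrong.

For smooth maps, the missed solution is a direction $w$ in which $Dg(v)^\top w$ is small. We probe the equation in that direction. The argument is valid only where the prediction is accurate enough to linearize, and the transport path supplies such a point.

### 4.2 The Algorithm

Fix $\delta\in(0,1/4]$, and set

$$
\eta=\frac{\delta}{128\kappa^3},\qquad h=\frac{\eta\rho}{\kappa},\qquad \tau=\frac hL,\qquad \gamma=4\kappa\eta h=\frac{\delta^2}{2^{14}\kappa^6K^2\beta}. \tag{3}
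$$

Enlarging $\ell$ if necessary, assume $\ell\ge\tau$, and put $Q=7+\lceil\log_2(6\kappa\ell/\tau)\rceil$.

> **Algorithm 1: Synthesis of one pair**
>
> $\mathrm{Local}(g,v)$, called only when $\mathrm{res}_g(v)\le\tau$:
>
> 1. Set $u=g(v)$ and $y=Y_g(u)$.
> 2. *Test.* If $L\|\mathcal N(u-y)-v\|\le\delta\|y\|$, return $u$.
> 3. Choose a unit vector $w$ that minimizes $\|Dg(v)^\top w\|$ to within $1/(4K)$.
> 4. *Probe.* Among $u\pm hw$ and, if $y\neq0$, $u\pm hy/\|y\|$, return the field with the largest $\|Y_g\|$.
>
> $\mathrm{Synthesize}(g,u^0,v)$:
>
> 1. If $\mathrm{res}_g(v)\le\tau$, return $\mathrm{Local}(g,v)$.
> 2. If $\|Y_g(u^0)\|\ge\gamma$, return $u^0$.
> 3. Bisect $[0,1]$, keeping $\mathrm{res}_g(v_s)<\tau/2$ at the left endpoint and $\mathrm{res}_g(v_s)>\tau$ at the right. At the first midpoint with $\mathrm{res}_g(v_s)\in[\tau/2,\tau]$, return $\mathrm{Local}(g,v_s)$.

A call to Synthesize is *accepted* if it stops in its first line with a successful test. It then returns the ordinary WaSP field $g(v)$. Every other call is a *repair*. Finding $w$ is a singular-vector computation on the model and uses no evaluation of $\mathcal N$.

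We train two copies of the learner. The second copy, called the guard, limits the effect of rare large errors.

> **Algorithm 2: Training**
>
> For $t=1,\dots,n$, with current main model $g_t$ and guard $f_t$:
>
> 1. Define $\hat g_t(v)$ as the projection of $g_t(v)$ onto $B(f_t(v),\gamma/4)$.
> 2. Receive a task $(u^0_t,v_t)$.
> 3. Let $\tilde u=\mathrm{Synthesize}(g_t,u_t^0,v_t)$. Update the main model on $(\mathcal N(\tilde u),\tilde u)$.
> 4. Let $\tilde u'=\mathrm{Synthesize}(f_t,u_t^0,v_t)$. If $\|Y_{f_t}(\tilde u')\|\ge\gamma/8$, update the guard on $(\mathcal N(\tilde u'),\tilde u')$.
>
> Return $\bar g=\frac1n\sum_t\hat g_t$.

### 4.3 Theoretical Analysis

The first theorem replaces assumption (2). It applies to every regular model, however it was trained.

**Theorem 8 (Error transfer).** Suppose Assumption 2 holds. For every regular $g$ and every task $(u^0,v)$, Synthesize returns a field $\tilde u$ with $\mathcal N(\tilde u)\in A$.

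1. An accepted call uses two evaluations and satisfies
$$
\big\|\big(g(v)-\mathcal G(v)\big)-Y_g(\tilde u)\big\|\le\delta\,\|Y_g(\tilde u)\|.
$$
2. A repair uses at most $Q$ evaluations and satisfies $\|Y_g(\tilde u)\|\ge\gamma$.

In the first case, the observed training error equals the unobserved target error up to relative accuracy $\delta$. In the second, the learner incurs a loss of fixed size, and its regret bound limits how often this can happen. Define

$$
m_0=\max\{m\in\mathbb N_0:\ m\gamma^2\le86\,\mathrm{Reg}(m)\}.
$$

This number is finite and does not depend on $n$.

**Theorem 9 (Supervised risk from manufactured data).** Suppose Assumptions 2 and 3 hold, and

$$
\sup_{v\in A}\|g_\star(v)-\mathcal G(v)\|\le\gamma/16. \tag{4}
$$

For every sequence of tasks, Algorithm 2 satisfies

$$
\sum_{t=1}^n\|\hat g_t(v_t)-\mathcal G(v_t)\|^2\le(1+5\delta)\left[\sum_{t=1}^n\|g_\star(v_t)-\mathcal G(v_t)\|^2+\mathrm{Reg}(n)\right]+\Gamma^2m_0. \tag{5}
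$$

If the tasks are i.i.d. with $v_t\sim\nu_1$, then

$$
\mathbb E\,\mathcal E(\bar g)\le(1+5\delta)\,\mathcal E_{\rm sup}(n)+\frac{\Gamma^2m_0}{n}. \tag{6}
$$

The number of evaluations is at most $2Qn$. In the i.i.d. case, its expectation is at most

$$
4n+Q\big(m_0+3\gamma^{-2}n\,\mathcal E_{\rm sup}(n)\big).
$$

Condition (4) is only a threshold. The approximation error in (6) is measured under $\nu_1$ alone, and it can be far smaller than the error along the path. The last term of (6) is of lower order whenever $\mathcal E(g_\star)>0$ or $\mathrm{Reg}(n)\to\infty$. Because (5) holds for every sequence, it also covers inputs generated by the model's own rollouts, provided their paths are admissible tasks.

Supervised methods outside Assumption 3 can be served at a logarithmic extra cost.

**Corollary 10 (Labels of any accuracy).** Under the hypotheses of Theorem 9, for any $n$ tasks and any $k\ge1$, one can compute fields $u_i$ with $\|u_i-\mathcal G(v_i)\|\le3^{-k}\gamma$ using at most $n(k+1)+m_0(k+Q)$ evaluations.

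### 4.4 Removing Smoothness

If only evaluations are counted, neither the equation nor the models need derivatives. In this subsection, $\mathcal U$ and $\mathcal V$ are normed spaces of the same finite dimension, $S$ is connected, $r>0$ is arbitrary, and $A=S+B(0,r)$. Call a bijection *admissible* if its inverse $\mathcal G$ satisfies

$$
\begin{aligned}
\|\mathcal G(v)-\mathcal G(v')\|&\le L\|v-v'\| &&(v,v'\in A),\\
\min\{\|v-v'\|,r\}&\le K\|\mathcal G(v)-\mathcal G(v')\| &&(v\in A,\ v'\in\mathcal V).
\end{aligned} \tag{7}
$$

**Theorem 11 (One evaluation per label).** Let $\mathcal N$ be admissible, with $\mathcal N(u^0)\in S$ for a known $u^0$. Let $\mathcal F$ be any finite class of maps, one of which is within $\epsilon\ge0$ of $\mathcal G$ uniformly on $A$. Suppose $r\ge40\kappa K\epsilon$.

There is a deterministic algorithm, depending on $\mathcal F,S,K,L,r,\epsilon$, that receives arbitrary inputs $v_1,\dots,v_n\in S$ one at a time and returns exact pairs $(\mathcal N(u_i),u_i)$ with

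$$
\|\mathcal N(u_i)-v_i\|\le5K\epsilon,\qquad\|u_i-\mathcal G(v_i)\|\le5\kappa\epsilon.
$$

It uses at most $n+1+\log_2|\mathcal F|$ evaluations in total.

For i.i.d. inputs, choose any $g\in\mathcal F$ with $\|g(v_i)-u_i\|\le6\kappa\epsilon$ for all $i$. Such a $g$ exists. A union bound then gives, with probability at least $1-p$,

$$
\nu_1\big\{\|g-\mathcal G\|>11\kappa\epsilon\big\}\le\frac{\ln(|\mathcal F|/p)}n.
$$

This is the usual supervised sample complexity of a finite class.

## 5 Application to the Benchmark Equations

We consider the three equations of Liu et al. (2026), posed on a circle for $t\in[0,T]$. Each has the form

$$
\mathcal N(u)=\big(u(0),\ \partial_tu+\mathcal Lu+\mathcal B(u)\big),
$$

with $a>0$ and $c_1,c_2\in\mathbb R$ in the table below.

| Equation | $\mathcal L$ | $\mathcal B(u)$ | $m$ |
|---|---|---|---|
| Allen–Cahn | $-a\partial_x^2-1$ | $u^3$ | 1 |
| Kuramoto–Sivashinsky | $a\partial_x^4+\partial_x^2$ | $\frac12\partial_x(u^2)$ | 2 |
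| Complex Ginzburg–Landau | $-(1+ic_1)\partial_x^2-1$ | $(1+ic_2)\lvert u\rvert^2u$ | 1 |

We treat complex fields as pairs of real fields and use the energy spaces

$$
\mathcal U=L^2(0,T;H^m)\cap H^1(0,T;H^{-m}),\qquad\mathcal V=L^2\times L^2(0,T;H^{-m}).
$$

Let $\mathcal G_0$ be the solution operator for $\mathcal B=0$, which is explicit in Fourier variables. Our models add to $\mathcal G_0$ a polynomial of degree at most $k$ that maps the first $k$ input coefficients to the first $k$ output coefficients, in fixed orthonormal bases.

**Theorem 12 (Consistency without a solver).** Fix one of the three equations, any $T>0$, and any $\delta\in(0,1/4]$. Let $\mu_0$ and $\nu_1$ have bounded supports. There are compact convex classes $\mathcal F_k$ of the above form, whose best uniform approximation errors $\epsilon_k$ on $A$ tend to zero. For all sufficiently large $k$, Algorithm 2 with the online Newton step satisfies

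$$
\mathbb E\,\mathcal E(\bar g)\le(1+5\delta)\,\epsilon_k^2+\frac{C_k\log(n+1)}n.
$$

No smallness condition is imposed on the data or the time horizon. The target may be concentrated on unforced inputs and singular to $\mathcal N_\#\mu_0$.

## 6 Discussion

### 6.1 Dependence on the Conditioning

We have not optimized the exponent in (3). The next result shows that neither main theorem can be freed of the conditioning entirely.

**Proposition 13.** Let $\lambda\ge1$.

1. For every $q$, there is a family of smooth problems with $L,\beta\le C_q$ and $K\le C_q\lambda$. Each solution operator is uniformly within $C_q/\lambda$ of one of two fixed maps. On this family, every method with $q$ evaluations has worst-case expected risk at least $1/4$.
2. For all large $d$, there is a family of smooth problems on $\mathbb R^{d+1}$ with $L,\beta\le C$ and $K\le C\lambda$. Each solution operator is within $4/\lambda$ of one of two fixed regular maps on the unit neighborhood of the path. On this family, every method with fewer than $d/2$ evaluations has worst-case expected risk at least $1/6$.

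Part 1 with $q=3$ shows that the error $5\kappa\epsilon$ in Theorem 11 is optimal up to a constant. Part 2 shows that any dimension-free version of Theorem 9 needs an accuracy threshold that shrinks as $\kappa$ grows.

### 6.2 Scope of the Guarantees

The theorems concern the algorithms of Section 4. They do not establish convergence of WaSP as originally implemented. Assumption 3 holds for the learners in Example 4, but it is not known for gradient descent on general deep networks. The threshold $\gamma$ can be very small for chaotic equations, and the algorithm needs bounds on $K$, $L$, and $\beta$. Theorem 11 makes no claim about running time, and we report no experiments.

## 7 Related Work

**Manufactured Data and Relabeling.** The self-generated pair and the transport path are taken from Liu et al. (2026). Similar relabeling appears in goal-conditioned learning, where the analysis assumes exploratory coverage (Ghosh et al., 2019). Leibovich et al. (2023) study it for general inverse functions. For linear regression on a nearly linear map, and assuming accurate Jacobian estimates, they show that the mean output approaches the mean target. Theorem 9 bounds the full target risk for nonlinear models and does not require the equation to be nearly linear.

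**Physics-Informed Operators.** Qiu et al. (2026) prove local equivalence of residual and error for nonlinear equations, with constants determined by stability. Wen et al. (2026) precondition the residual by multigrid and report accuracy matching supervised training. A recent preprint (arXiv:2612.23320) learns a preconditioner online from Jacobian–vector products. These methods optimize a residual loss, whereas our learner sees only exact pairs.

**Correction and Continuation.** The field $u-y=2g(v)-g(\mathcal N(g(v)))$ in our test is a defect-correction step (Stetter, 1978). Bengio (2020) iterates learned inverses in a similar way, assuming that they are already sufficiently accurate. Our probes turn a failure of this step into a training pair with a large error. The use of a path to reach the linear regime comes from numerical continuation (Allgower and Georg, 1990).

**Reductions to Online Learning.** Ross et al. (2011) use regret to control the distribution shift caused by a learner's own predictions. Luna et al. (2026) apply that idea to neural operators, with a solver providing the labels. Jiang and Mokhtari (2024) use the regret of an online Jacobian learner to analyze quasi-Newton methods for a single monotone equation. Our accounting of repairs is in the same spirit.

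**Query Complexity.** Theorem 11 uses halving (Littlestone, 1988). With membership queries, halving generally costs an additional factor given by the extended teaching dimension (Hegedűs, 1995). For the labeling problem here, bijectivity lets a single evaluation produce either a label or a halving. The topological step is a local form of the classical fact that quasi-isometric embeddings of $\mathbb R^d$ into itself are coarsely surjective (see Druţu and Kapovich, 2018). The lower bound on stages uses a hidden chain, as in parallel optimization (Nemirovski, 1994).

## 8 Conclusion

Mutual singularity of the manufactured and target distributions does not prevent solver-free learning. For well-posed problems and sufficiently accurate model classes, adaptively manufactured pairs recover the supervised risk bound with a bounded number of evaluations per sample. The lower bounds show that both adaptivity and bijectivity are needed. It remains open to find the best dependence of the threshold (4) on $\kappa$, and to obtain a computationally efficient version of Theorem 11.

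---

The appendix has five parts.

- Appendix A proves the error-transfer theorem.
- Appendix B proves the risk bound and its corollary.
- Appendix C proves the result without smoothness.
- Appendix D proves the stage tradeoff and the other lower bounds.
- Appendix E treats the three PDEs.

## Appendix A. Proof of Theorem 8

We use the following consequences of (3):

$$
\kappa h=\eta\rho,\qquad3\kappa h\le\rho,\qquad\tau\le r,\qquad\gamma\le\frac h{128\kappa},\qquad2K\gamma<\frac\tau2.
$$

For $v\in S$ and a regular $g$, write

$$
J=D\mathcal G(v),\qquad e=g(v)-\mathcal G(v),\qquad P=Dg(v)J^{-1}.
$$

Then $\|P\|\le\kappa$. Since $\mathcal G$ is $L$-Lipschitz on $B(v,r)$, we also have

$$
\|\mathcal N(u)-v\|\le r\quad\Longrightarrow\quad\|u-\mathcal G(v)\|\le L\|\mathcal N(u)-v\|. \tag{8}
$$

### A.1 Auxiliary results

**Lemma 14 (Linearization).** The operator $\mathcal N$ maps $B(\mathcal G(v),\rho)$ into $B(v,r)$ and is $2K$-Lipschitz there. Moreover, for $\|a\|\le\rho$,

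$$
\|Y_g(\mathcal G(v)+a)-e-(P-I)a\|\le\kappa\|a\|^2/\rho. \tag{9}
$$

*Proof.* The map $\Psi(z)=z-J^{-1}(\mathcal G(v+z)-\mathcal G(v))$ vanishes at zero. Its Lipschitz constant on $B(0,r)$ is at most $K\beta r=1/2$. Since $K\rho=r/2$, the map $z\mapsto J^{-1}a+\Psi(z)$ is a contraction of that ball into itself. Its fixed point $z=z(a)$ satisfies $\mathcal G(v+z)=\mathcal G(v)+a$, so $v+z=\mathcal N(\mathcal G(v)+a)$. Subtracting two fixed-point equations gives $\|z(a)-z(a')\|\le2K\|a-a'\|$.

Taylor's formula gives $g(v+z)=g(v)+PJz+\omega_1$ and $a=Jz+\omega_2$, where

$$
\|\omega_i\|\le\tfrac12\beta\|z\|^2\le\|a\|^2/(2\rho).
$$

Hence $Y_g(\mathcal G(v)+a)=e+(P-I)a+\omega_1-P\omega_2$. The bound (9) follows from $1+\kappa\le2\kappa$. ∎

**Lemma 15 (Local step).** Suppose $\mathrm{res}_g(v)\le\tau$. If the test in $\mathrm{Local}(g,v)$ succeeds, then $\|e-y\|\le\delta\|y\|$. If it fails, the returned field has $\|Y_g\|\ge\gamma$. In both cases, $\mathcal N$ maps the returned field into $A$.

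*Proof.* **Step 1. The test.** By (8), $\|e\|\le h$. Every possible output therefore lies in $B(\mathcal G(v),2h)$, which $\mathcal N$ maps into $A$. Applying (9) with $a=e$ gives

$$
y=Pe+\omega,\qquad\|\omega\|\le\eta\|e\|. \tag{10}
$$

Thus $\|e-y\|\le3\kappa h\le\rho$. Since $u-y=\mathcal G(v)+(e-y)$, Lemma 14 and (8) give

$$
\|e-y\|\le L\|\mathcal N(u-y)-v\|\le2\kappa\|e-y\|.
$$

This proves the claim for a successful test. If the test fails, then

$$
\|e-y\|>\frac{\delta}{2\kappa}\|y\|. \tag{11}
$$

**Step 2. A direction with a wrong derivative.** Assume (11). We show that one of the unit probe directions $\xi\in\{w,y/\|y\|\}$ satisfies

$$
\|(P-I)\xi\|\ge8\kappa\eta. \tag{12}
$$

Let $\sigma=\inf_{\|x\|=1}\|Dg(v)^\top x\|$.

Suppose first that $\sigma<1/(4K)$. Then $\|Dg(v)^\top w\|\le1/(2K)$, and

$$
\langle Pw,w\rangle=\langle J^{-1}w,Dg(v)^\top w\rangle\le\tfrac12.
$$

Hence $\|(P-I)w\|\ge1/2\ge8\kappa\eta$.

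Suppose instead that $\sigma\ge1/(4K)$. Then $Dg(v)$ is surjective. Because its index is zero, it is invertible, and its inverse has norm at most $4K$. Thus $\|P^{-1}\|\le4\kappa$. By (10),

$$
\|y\|\ge\frac{\|e\|}{8\kappa},\qquad\|\omega\|\le8\kappa\eta\|y\|.
$$

In particular $y\ne0$, since otherwise $e=0$, contradicting (11). Equation (10) also gives $(P-I)y=P(y-e)-\omega$. Therefore

$$
\|(P-I)y\|\ge\Big(\frac{\delta}{8\kappa^2}-8\kappa\eta\Big)\|y\|=8\kappa\eta\|y\|.
$$

This proves (12).

**Step 3. The probes.** Apply (9) with $a=e\pm h\xi$, both of norm at most $2h$, and subtract:

$$
\|Y_g(u+h\xi)-Y_g(u-h\xi)\|\ge16\kappa\eta h-\frac{8\kappa h^2}\rho=16\kappa\eta h-8\eta h\ge2\gamma.
$$

One of the two errors has norm at least $\gamma$. ∎

### A.2 Proof of the theorem

If Synthesize stops in its first line, Lemma 15 applies. If it stops in its second line, the conclusion is immediate.

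Otherwise $\mathrm{res}_g(v_1)>\tau$, and $\|g(v_0)-\mathcal G(v_0)\|=\|Y_g(u^0)\|<\gamma$. Lemma 14 gives $\mathrm{res}_g(v_0)\le2K\gamma<\tau/2$, so the bisection can start.

Let $v_-$ and $v_+$ be the inputs at the current endpoints. Suppose $\|v_+-v_-\|\le\tau/(6\kappa)$. By (8) and the regularity of $g$, both $g(v_-)$ and $g(v_+)$ lie in $B(\mathcal G(v_-),2h)$. Lemma 14 then gives

$$
\mathrm{res}_g(v_+)\le\mathrm{res}_g(v_-)+(2\kappa+1)\|v_+-v_-\|<\tau,
$$

which is a contradiction. The bisection therefore stops within $\lceil\log_2(6\kappa\ell/\tau)\rceil$ midpoints.

At the selected point, (8) gives $\|e\|\le h$. Lemma 14 then gives $\|e\|\ge\tau/(4K)=h/(4\kappa)$. If the test succeeds there, Lemma 15 yields

$$
\|y\|\ge\frac{\|e\|}{1+\delta}\ge\frac h{8\kappa}\ge\gamma.
$$

If it fails, the same lemma yields a probe with error at least $\gamma$.

Apart from the midpoints, the procedure evaluates $\mathcal N$ at $g(v)$, at $u^0$, at one test field, and at no more than four probes. The total is at most $Q$. ∎

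## Appendix B. Proofs of Theorem 9 and Corollary 10

### B.1 Proof of Theorem 9

Let $\tilde u_t$ be the field given to the main model in round $t$. Put

$$
y_t=Y_{g_t}(\tilde u_t),\qquad y_t^\star=Y_{g_\star}(\tilde u_t),\qquad e_t=(g_t-\mathcal G)(v_t),\qquad e_t^\star=(g_\star-\mathcal G)(v_t).
$$

**Step 1. Transfer for the comparator.** Let $P_\star=Dg_\star(v_t)D\mathcal G(v_t)^{-1}$. For a unit vector $\xi$, condition (4) and Lemma 14 give $\|Y_{g_\star}(\mathcal G(v_t)\pm h\xi)\|\le\gamma/16$. Subtracting the two instances of (9) yields

$$
\|P_\star-I\|\le\frac\gamma{16h}+\eta\le2\kappa\eta.
$$

In an accepted round, $\tilde u_t=\mathcal G(v_t)+e_t$, with $\|e_t\|\le h$ and $\|e_t\|\le(1+\delta)\|y_t\|$. Applying (9) to $g_\star$ with $a=e_t$ gives

$$
\|y^\star_t-e^\star_t\|\le3\kappa\eta\|e_t\|\le\tfrac\delta8\|y_t\|.
$$

The inequality $(a+b)^2\le(1+\delta)a^2+(1+\delta^{-1})b^2$ now gives

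$$
\|y_t^\star\|^2\le(1+\delta)\|e_t^\star\|^2+\tfrac\delta{32}\|y_t\|^2. \tag{13}
$$

**Step 2. A bound for the clipped error.** Define

$$
\Delta_t=\|y_t\|^2-\|y_t^\star\|^2+(1+\delta)\|e_t^\star\|^2.
$$

In an accepted round, (13) gives

$$
\Delta_t\ge\frac{1-\delta/32}{(1+\delta)^2}\|e_t\|^2\ge\frac{\|e_t\|^2}{1+3\delta}.
$$

In a repair round, Theorem 8 and (4) give $\Delta_t\ge\gamma^2-\gamma^2/256\ge\gamma^2/2$. All training pairs are exact and have inputs in $A$, so Assumption 3 gives

$$
\sum_t\Delta_t\le\mathrm{Reg}(n)+(1+\delta)\sum_t\|e_t^\star\|^2. \tag{14}
$$

Since $(1+3\delta)(1+\delta)\le1+5\delta$, it follows that

$$
\sum_t\min\{\|e_t\|,\gamma/2\}^2\le(1+5\delta)\Big[\sum_t\|e_t^\star\|^2+\mathrm{Reg}(n)\Big]. \tag{15}
$$

**Step 3. Removal of the clipping.** On each guard update, the guard has squared error at least $\gamma^2/64$, while $g_\star$ has squared error at most $\gamma^2/256$. After $m$ updates, Assumption 3 therefore gives $3m\gamma^2/256\le\mathrm{Reg}(m)$. Hence there are at most $m_0$ guard updates.

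In a round without a guard update, the guard's call was accepted with error below $\gamma/8$. Theorem 8 then places $\mathcal G(v_t)$ in $B(f_t(v_t),\gamma/4)$. Projection onto this ball gives

$$
\|\hat g_t(v_t)-\mathcal G(v_t)\|\le\min\{\|e_t\|,\gamma/2\}.
$$

In every round, $\hat g_t(v_t)$ lies on the segment between $f_t(v_t)$ and $g_t(v_t)$, so its error is at most $\Gamma$. Together with (15), this proves (5).

**Step 4. Risk and cost.** For i.i.d. tasks, the model $\hat g_t$ is independent of the $t$th task. Taking expectations in (5) and using convexity of the risk proves (6).

Every $\Delta_t$ is nonnegative. By (14), the expected number of repairs for the main model is at most $3\gamma^{-2}n\,\mathcal E_{\rm sup}(n)$. Each repair for the guard causes a guard update, so there are at most $m_0$ of them. Accepted calls cost two evaluations and repairs cost at most $Q$. This gives both bounds on the cost. ∎

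### B.2 Proof of Corollary 10

Keep one copy of the learner, with current model $g$. Whenever a returned field has $\|Y_g\|\ge\gamma/8$, update the learner on its pair and restart the current task. As in Step 3 above, there are at most $m_0$ restarts in total.

An attempt begins with Synthesize. If this causes no restart, the call was accepted. Put $x_0=g(v)$, $x_1=x_0-y$, and $e_j=x_j-\mathcal G(v)$. Then

$$
\|e_0\|\le\frac\gamma4,\qquad\|e_1\|\le\delta\|y\|\le\frac\delta{1-\delta}\|e_0\|\le\frac{\|e_0\|}3.
$$

For $j=1,\dots,k-1$, apply Local to the regular map $g^{(j)}=g+x_j-x_0$. This map predicts $x_j$ at $v$, and its residual is at most $2K\|e_j\|\le\tau$.

If the test succeeds, set $x_{j+1}=x_j-Y_{g^{(j)}}(x_j)$. Lemma 15 gives $\|e_{j+1}\|\le\|e_j\|/3$. If the test fails, the returned field has error at least $\gamma$ under $g^{(j)}$. Its error under $g$ is then at least $\gamma-\|x_j-x_0\|\ge\gamma/2$, which triggers a restart.

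A completed attempt returns $x_k$ and evaluates $\mathcal N$ only at $x_0,\dots,x_k$. An interrupted attempt costs at most $k+Q$ evaluations. ∎

## Appendix C. Proof of Theorem 11

We use Borsuk's theorem: a continuous odd map from a symmetric ball of $\mathbb R^d$ to $\mathbb R^d$ with no zero on the boundary has odd degree at zero (Deimling, 1985, §4).

**Lemma 16 (Coarse surjectivity).** Let $\alpha\ge0$, and let $\Phi:B(u,t)\to\mathcal V$ be any map with

$$
\frac{\|x-x'\|}L-\alpha\le\|\Phi(x)-\Phi(x')\|\le K\|x-x'\|+\alpha.
$$

If $\|v-\Phi(u)\|<t/L-4\alpha$, then some $x\in B(u,t)$ satisfies $\|\Phi(x)-v\|\le3\alpha/2$.

*Proof.* If $\alpha>0$, choose $\alpha'\in(\alpha,3\alpha/2]$ with $\|v-\Phi(u)\|<t/L-\alpha-3\alpha'$. Cover $B(u,t)$ by finitely many open balls of radius $(\alpha'-\alpha)/K$ with centers $x_i\in B(u,t)$. Let $(\psi_i)$ be a subordinate partition of unity. Then $F=\sum_i\psi_i\Phi(x_i)$ is continuous and uniformly within $\alpha'$ of $\Phi$. If $\alpha=0$, take $F=\Phi$ and $\alpha'=0$.

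For $\|x\|\le t$ and $s\in[0,1]$, define

$$
H_s(x)=F\Big(u+\frac x{1+s}\Big)-F\Big(u-\frac{sx}{1+s}\Big)-(1-s)\big(v-F(u)\big).
$$

When $\|x\|=t$, the two arguments of $F$ are at distance $t$. Hence

$$
\|H_s(x)\|\ge t/L-\alpha-2\alpha'-\big(\|v-\Phi(u)\|+\alpha'\big)>0.
$$

The map $H_1$ is odd. By homotopy invariance, $H_0=F(u+\cdot)-v$ has odd degree, so it has a zero. At the corresponding point, $\Phi$ is within $\alpha'$ of $v$. ∎

**Step 1. Surviving models and heavy pairs.** Put $\alpha=2K\epsilon$, so that $\alpha\le r/(20\kappa)$. Begin by evaluating $\mathcal N(u^0)$.

A model $g\in\mathcal F$ *survives* if some admissible bijection agrees with all evaluations so far and has an inverse within $\epsilon$ of $g$ on $A$. The set of survivors never grows, and it is never empty.

Call $(v,u)$ *heavy* if more than half of the current survivors would survive the additional observation $\mathcal N(u)=v$. Every pair already observed is heavy.

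Let $(v,u)$ and $(v',u')$ be heavy, with $v\in A$. Some model $g$ survives each of these two observations separately. Thus there are admissible bijections whose inverses $\mathcal G_1,\mathcal G_2$ are within $\epsilon$ of $g$ on $A$ and satisfy $\mathcal G_1(v)=u$ and $\mathcal G_2(v')=u'$. In particular, $\|\mathcal G_2(v)-u\|\le2\epsilon$. Applying (7) to $\mathcal G_2$, and using $KL\ge1$, gives

$$
\min\{\|v-v'\|,r\}\le K\|u-u'\|+\alpha, \tag{16}
$$

$$
\|u-u'\|/L-\alpha\le\|v-v'\|\qquad\text{if also }v'\in A. \tag{17}
$$

**Step 2. Heavy pairs cover the inputs.** Suppose that every $u\in\mathcal U$ belongs to a heavy pair. Let $C$ be the set of $v\in S$ for which there is a heavy pair $(\tilde v,u)$ with $\|\tilde v-v\|\le3\alpha/2$. We claim that $C=S$.

The set $C$ contains $\mathcal N(u^0)$. Fix $v\in C$ with its pair $(\tilde v,u)$, and let $t=r/(3K)$. For each $x\in B(u,t)$, choose a heavy pair $(\Phi(x),x)$, taking $\Phi(u)=\tilde v$.

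By (16), $\|\Phi(x)-\tilde v\|\le r/3+\alpha$, so $\Phi(x)\in A$. Since $2Kt+\alpha<r$, inequalities (16) and (17) show that $\Phi$ satisfies the hypothesis of Lemma 16. If $v'\in S$ and $\|v'-v\|\le r/(20\kappa)$, then

$$
\|v'-\Phi(u)\|\le\frac r{8\kappa}<\frac{2r}{15\kappa}\le\frac tL-4\alpha.
$$

Lemma 16 gives $v'\in C$. The radius $r/(20\kappa)$ does not depend on $v$, so $C$ is both open and closed in $S$. Connectedness proves the claim.

**Step 3. The algorithm.** Given $v_i$, repeat the following, with heaviness determined just before each evaluation.

- If some $u$ belongs to no heavy pair, evaluate $\mathcal N(u)$.
- Otherwise, use Step 2 to choose a heavy pair $(\tilde v,u)$ with $\|\tilde v-v_i\|\le3\alpha/2$, and evaluate $\mathcal N(u)$. If the observed pair is heavy, output $u_i=u$.

At an output, (16) gives $\|\mathcal N(u_i)-\tilde v\|\le\alpha$. Hence $\|\mathcal N(u_i)-v_i\|\le5K\epsilon$, and (7) gives $\|u_i-\mathcal G(v_i)\|\le5\kappa\epsilon$.

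Every evaluation in the loop that produces no output observes a pair that is not heavy. It therefore removes at least half of the survivors, which can happen at most $\log_2|\mathcal F|$ times. Adding the $n$ outputs and the initial evaluation completes the count. ∎

## Appendix D. Proofs of Theorems 6 and 7 and Proposition 13

Let $b$ be a smooth radial function with $b(0)=1$ and $b(x)=0$ for $\|x\|\ge1/2$. We use the same profile in every dimension, so its first two derivatives have dimension-free bounds. Standard basis vectors are denoted by $\mathbf e_i$. Each lower bound is proved for a random instance, and it therefore holds for some fixed instance.

### D.1 Upper bound in Theorem 6

Run the algorithm of Appendix C with $\epsilon=0$ and $S=\mathbb R^d$. The initial evaluation can be omitted, because any heavy pair now shows that $C$ is nonempty.

The nonterminal states form a decision tree. Give each node a size equal to its number of survivors. The children of a node have disjoint sets of survivors, each at most half as large as the parent's.

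If a node has size $x\theta$ with $x>1$, then its subtree has at most $2x-1$ nodes of size greater than $\theta$. This follows by induction. With no child of size greater than $\theta$, the count is $1$. With one such child, it is at most $1+(x-1)$. With two or more, it is at most $1+(2x-2)$.

In stage $k$, evaluate the queries at all nodes of the current subtree whose size exceeds $|\mathcal F|^{1-k/R}$. The current node has size at most $|\mathcal F|^{1-(k-1)/R}$, so this takes at most $2|\mathcal F|^{1/R}$ evaluations. The answers either determine $\mathcal G(v)$ or lead to a node of size at most $|\mathcal F|^{1-k/R}$. After stage $R$, either $\mathcal G(v)$ has been found or a single model survives. ∎

### D.2 Lower bound in Theorem 6

Choose $z_1,\dots,z_R$ independently and uniformly from the standard basis of $\mathbb R^M$. Choose an independent uniform sign $\sigma$. On $(\mathbb R^M)^R$, define

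$$
F_z(x)_1=x_1-z_1,\qquad F_z(x)_j=x_j-b(x_{j-1}-z_{j-1})\,z_j\quad(2\le j\le R).
$$

This triangular map is a smooth bijection, with $F_z(z)=0$ and $\|F_z^{-1}(w)-w\|\le\sqrt R$. Solving for the blocks in order shows that the first two derivatives of $F_z$ and $F_z^{-1}$ are bounded by a constant $\Lambda$ depending only on $R$.

For $\lambda\ge1$, set

$$
\begin{aligned}
\mathcal N_{z,\sigma}(x,t)&=\big(F_z(\lambda x),\ t-\sigma b(\Lambda F_z(\lambda x))\big),\\
\mathcal G_{z,\sigma}(w,t)&=\big(F_z^{-1}(w)/\lambda,\ t+\sigma b(\Lambda w)\big).
\end{aligned} \tag{18}
$$

The last coordinate of $\mathcal G_{z,\sigma}(0)$ is $\sigma$. The term containing $\sigma$ in $\mathcal N_{z,\sigma}$ vanishes unless $\|F_z(\lambda x)\|<1/(2\Lambda)$, and this inequality forces $\|\lambda x-z\|<1/2$.

Run an $R$-stage method with $q$ evaluations against a modified oracle. In stage $k$, this oracle omits the $\sigma$ term and the bump terms in blocks $j>k$. Its answers in that stage depend only on $z_1,\dots,z_k$. The queries of stage $k$ are therefore independent of $z_k,\dots,z_R$.

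The true and modified answers to such a query differ only if $\|\lambda x_j-z_j\|<1/2$ for some $j\ge k$. For each query and each $j$, this has probability at most $1/M$.

If $q\le M/(2R)$, then with probability at least $1/2$ none of these events occurs, and the two runs coincide. This event and the modified run are both independent of $\sigma$. Hence the last coordinate of the output has error at least $1$ with probability at least $1/4$.

Finally, take $\lambda=1$ and let $\mathcal F$ contain all $2M^R$ maps $\mathcal G_{z,\sigma}$. Then $|\mathcal F|^{1/R}/(4R)\le M/(2R)$, as required. ∎

### D.3 Proof of Theorem 7

For $(t,x)\in\mathbb R\times\mathbb R^M$, let $c_i=\max\{0,\ t-2\|x-t\mathbf e_i\|\}$, and define

$$
\mathcal N_i(t,x)=(t,\ x-c_i\mathbf e_i,\ c_i),\qquad\mathcal G_i(t,w,y)=(t,\ w+y\mathbf e_i).
$$

Then $\mathcal G_i\circ\mathcal N_i=\mathrm{Id}$ and $\|\mathcal G_i\|=\sqrt2$. The function $c_i$ is $\sqrt{13}$-Lipschitz, so $\mathcal N_i$ has Lipschitz constant at most $1+\sqrt{26}<7$. Moreover, $\mathcal N_i(s,s\mathbf e_i)=(s,0,s)$ for $s\in[0,1]$. Take $v=(1,0,1)$.

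The cones $\{c_i>0\}$ are pairwise disjoint. Fix the method's randomness and run it against the oracle $(t,x)\mapsto(t,x,0)$. Its queries meet at most $q$ cones. For every other $i$, this is also its run against $\mathcal N_i$. Its output is within $1/2$ of $\mathcal G_i(v)=(1,\mathbf e_i)$ for at most one index. The method therefore succeeds for at most $q+1$ values of $i$. ∎

### D.4 Proof of Proposition 13

For part 1, use (18) with $R=q$, $M=2q^2$, and $\nu_1=\delta_0$. Every method with $q$ evaluations is a $q$-stage method, so Appendix D.2 applies. Each $\mathcal G_{z,\sigma}$ is uniformly within $\sqrt q/\lambda$ of the map $(w,t)\mapsto(w/\lambda,\ t+\sigma b(\Lambda w))$. The derivative bounds follow from (18).

For part 2, we use Theorem 3.3(a) of Dereziński et al. (2026). It states that, for a Haar-random orthogonal matrix $U$ of sufficiently large dimension $d$, finding $x$ with $\|Ux-\mathbf e_1\|\le1/2$ with probability at least $2/3$ requires at least $d/2$ products with $U$.

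With an independent uniform sign $\sigma$, let

$$
\mathcal N(x,t)=\big(\lambda Ux,\ t-\sigma b(\lambda Ux-\mathbf e_1)\big).
$$

Use the path from $0=\mathcal N(0)$ to the single target input $(\mathbf e_1,0)$. The inverse is

$$
\mathcal G(w,t)=\big(U^\top w/\lambda,\ t+\sigma b(w-\mathbf e_1)\big).
$$

These formulas give the stated derivative bounds. Replacing $U$ by the identity changes $\mathcal G$ by at most $4/\lambda$ on the unit neighborhood of the path.

Run a method with fewer than $d/2$ evaluations against the oracle that omits the $\sigma$ term. By the cited theorem, with probability at least $1/3$ no query satisfies $\|\lambda Ux-\mathbf e_1\|<1/2$. On that event, the true and modified runs coincide. The event and the modified run are independent of $\sigma$, so the error is at least $1$ with probability at least $1/6$. ∎

## Appendix E. Proof of Theorem 12

**Step 1. Compactness of the nonlinearity.** Each linear part satisfies

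$$
\langle\mathcal Lu,u\rangle\ge c\|u\|_{H^m}^2-C\|u\|_{L^2}^2
$$

for some $c>0$. By the standard theory of coercive parabolic problems (Lions and Magenes, 1972), $\mathcal G_0:\mathcal V\to\mathcal U$ is an isomorphism, and $\mathcal U$ embeds continuously in $C([0,T];L^2)$.

Let $Z=L^6(0,T;L^3)$. The one-dimensional inequality $\|u\|_{L^3}^6\le C\|u\|_{L^2}^5\|u\|_{H^1}$ gives

$$
\|u\|_Z^6\le C\|u\|_{L^\infty_tL^2_x}^4\,\|u\|_{L^2_tL^2_x}\,\|u\|_{L^2_tH^1_x}. \tag{19}
$$

By the Aubin–Lions lemma, $\mathcal U$ embeds compactly in $L^2_tL^2_x$. By (19), it also embeds compactly in $Z$.

Hölder's inequality and the embedding $L^1\subset H^{-1}$ show that $\mathcal B$ is a continuous polynomial from $Z$ to $L^2(0,T;H^{-m})$. Thus $\mathcal N$ is smooth, its derivatives are bounded on bounded sets, and $D\mathcal B(u)$ is compact on $\mathcal U$. Weak convergence $u_j\rightharpoonup u$ in $\mathcal U$ implies $\mathcal B(u_j)\to\mathcal B(u)$ and $D\mathcal B(u_j)\to D\mathcal B(u)$ in norm.

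**Step 2. Well-posedness.** In all three equations, $\langle\mathcal B(u),u\rangle\ge0$. Testing the equation with $u$ and applying Grönwall's inequality bounds $u$ in $L^\infty_tL^2_x\cap L^2_tH^m_x$ in terms of $\|\mathcal N(u)\|$. Inequality (19) and the identity

$$
u=\mathcal G_0\big(\mathcal N(u)-(0,\mathcal B(u))\big) \tag{20}
$$

then bound $u$ in $\mathcal U$. If $\mathcal N(u_j)$ converges, Step 1 and (20) give a convergent subsequence of $(u_j)$. Hence $\mathcal N$ is proper.

At almost every time,

$$
|\langle D\mathcal B(u)w,w\rangle|\le\tfrac c2\|w\|_{H^m}^2+C\|u\|_{H^1}^2\|w\|_{L^2}^2.
$$

For the cubic terms this follows from $H^1\subset L^\infty$. For Kuramoto–Sivashinsky it follows from the same embedding, the identity $\int(uw)_xw=-\int uww_x$, and Young's inequality. Since $\|u\|_{H^1}^2$ is integrable in time, Grönwall's inequality shows that $D\mathcal N(u)$ is injective. It is a compact perturbation of an isomorphism, so it is invertible.

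A proper local diffeomorphism between Banach spaces is a global diffeomorphism (Ambrosetti and Prodi, 1993, Chapter 3). Thus $\mathcal G$ exists and is smooth, and the estimate above shows that it is bounded on bounded sets.

By Step 1 and the weak compactness of balls, $\{D\mathcal N(u):\|u\|\le C\}$ is a norm-compact set of invertible operators. Their inverses are therefore uniformly bounded. Differentiating $\mathcal N\circ\mathcal G=\mathrm{Id}$ now bounds $D\mathcal G$ and $D^2\mathcal G$ on bounded sets.

**Step 3. The model classes.** Let $S=B(0,R_0)$ contain the supports of $\mathcal N_\#\mu_0$ and $\nu_1$, and let $\Omega=B(0,R_0+1)$. Put $\mathcal R=\mathcal G-\mathcal G_0$. Let $C_0$ bound $\mathcal R$ and its first two derivatives on $\Omega$. Let $\Pi_k$ and $\Pi_k'$ be the orthogonal projections onto the first $k$ basis vectors of $\mathcal V$ and $\mathcal U$.

Define $\mathcal F_k$ to consist of the maps $\mathcal G_0+p\circ\Pi_k$. Here $p$ is a polynomial of degree at most $k$ from the range of $\Pi_k$ to the range of $\Pi_k'$, and $p\circ\Pi_k$ and its first two derivatives are bounded by $C_0+1$ on $\Omega$. These classes are nested, finite-dimensional, compact, and convex.

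Let $K$ bound $\|D\mathcal N\|$ on $\mathcal G(S)$, and set

$$
L=\|\mathcal G_0\|+C_0+1,\qquad\beta=\max\{C_0+1,1/K\},\qquad\Gamma=2C_0+1.
$$

Then $A\subset\Omega$, and Assumption 2 holds. Every member of $\mathcal F_k$ is regular, because its derivative satisfies these bounds and is a finite-rank perturbation of $\mathcal G_0$. These constants, and hence $\gamma$, do not depend on $k$.

**Step 4. Approximation.** Suppose $v_j\rightharpoonup v$. The sequence $\mathcal G(v_j)$ is bounded. By Step 1, each of its weak limit points solves $\mathcal N(u)=v$, so $\mathcal G(v_j)\rightharpoonup\mathcal G(v)$. Identity (20) then gives $\mathcal R(v_j)\to\mathcal R(v)$ in norm.

It follows that $\mathcal R_j=\Pi_j'\circ\mathcal R\circ\Pi_j$ converges to $\mathcal R$ uniformly on $\Omega$. Otherwise there would be points $v_j\in\Omega$, along a subsequence, at which the difference stays bounded away from zero. We may assume $v_j\rightharpoonup v$. Then $\Pi_jv_j\rightharpoonup v$ as well, so $\mathcal R_j(v_j)$ and $\mathcal R(v_j)$ both converge to $\mathcal R(v)$. This is a contradiction.

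Each $\mathcal R_j$ is a smooth map between finite-dimensional spaces, with derivatives of orders $0,1,2$ bounded by $C_0$ on $\Omega$. Polynomials approximate it in $C^2$ on the corresponding ball. Hence the best uniform errors $\epsilon_k$ of $\mathcal F_k$ on $A$ tend to zero.

**Step 5. Conclusion.** Take $k$ large enough that $\epsilon_k\le\gamma/16$, and let $g_\star\in\mathcal F_k$ attain this error. On $\mathcal F_k$, the squared losses of exact pairs with inputs in $A$ are uniformly exp-concave and have bounded gradients. The online Newton step therefore satisfies Assumption 3 with regret at most a $k$-dependent multiple of $\log(n+1)$ after $n$ pairs (Hazan et al., 2007). Theorem 9 and the bound $\mathcal E(g_\star)\le\epsilon_k^2$ complete the proof. ∎
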